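\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Wr}{\operatorname{Wr}}

\begin{document}
\title{Lower tail large deviations and a delay Painlev\'e equation\\ for Brownian motions with one-sided collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the lower tail for Brownian motions in which every particle is reflected from its left neighbor. For the periodic initial condition we show that, at each finite time, the law of a particle is expressed through a positive solution of a pair of delay-differential equations. This is a counterpart of the Painlev\'e formula for the GOE Tracy--Widom distribution. We deduce that the probability of lagging by $at$ at time $t$ decays at speed $t^2$, with rate function exactly $a^3/6$ for all $a>0$. For bounded $a$ with $at^{2/3}\to\infty$ we determine this probability up to a factor $1+o(1)$. The Lambert W function is absent from the rate function but enters the first correction. For the Poisson initial condition the quenched rate function is again $a^3/6$, while the annealed one is that of the GUE.
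\end{abstract}

\section{Introduction}

The two tails of a model in the KPZ universality class are of a different nature. When particles push each other to the right, one fast chain of particles suffices to carry a given particle too far, at an exponential cost of order $t$. Holding it back requires slowing down a macroscopic number of particles, at a cost of order $t^2$. Fredholm determinant formulas are well suited to the first problem, where the first term of the series dominates. In the second problem the terms cancel, and explicit rate functions have mostly been confined to models that can be mapped to a Coulomb gas.

We consider Brownian motions $x_n(t)$ in which $x_n$ is reflected to the right off $x_{n-1}$. Given independent standard Brownian motions $B_i$, the system is defined by
\begin{equation}\label{eqLPP}
 x_n(t)=\sup_{k\le n}\big\{x_k(0)+Y_{k,n}(t)\big\},\qquad
 Y_{k,n}(t)=\sup_{0=s_k\le\dots\le s_{n+1}=t}\ \sum_{i=k}^n\big(B_i(s_{i+1})-B_i(s_i)\big),
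\end{equation}
where $k$ runs over the labels present in the system; see \cite{WFS17}. There are three fundamental initial conditions. The packed one is $x^{\mathrm{packed}}_n(0)=0$ for $n\ge1$. The periodic one is $x^{\mathrm{flat}}_n(0)=n$ for $n\in\Z$. In the Poisson one, $x^{\mathrm{stat}}_0(0)=0$ and the gaps $\xi_n=x^{\mathrm{stat}}_n(0)-x^{\mathrm{stat}}_{n-1}(0)$, $n\in\Z$, are independent $\mathrm{Exp}(1)$ variables.

Weiss \cite{Wei25} computed the upper tail rate function in all three cases. In the periodic case it involves the principal solution $\varphi(z)$ of $\varphi e^{\varphi}=ze^z$. In the variable $\mu=\varphi(z)-z$ his formula becomes
\begin{equation}\label{eqWeiss}
 \max_{\mu>0}\Big\{(1+a)\mu-\frac{\mu^2}{2}\coth\frac\mu2\Big\}.
\end{equation}
Now $\coth(\mu/2)$ is the symbol of a quotient of difference operators with unit step. This suggests that the whole distribution function is governed by an equation with unit delay.

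This paper finds such an equation and uses it to solve the lower tail problem. The equation holds at fixed time and involves the space variable only. We know of no Coulomb gas representation for the periodic system, and none is used. The analysis rests on the positivity of the solution, which yields first the rate function and then the sharp asymptotics.

The packed system is equivalent to the GUE \cite{Bar01,GTW01}, so its lower tail is known \cite{BG97,DM08,BEMN11}. Other explicit lower tail rate functions include those for longest increasing subsequences \cite{Sep98,DZ99} and for the TASEP with step initial condition \cite{Jo00}. The flat TASEP of density $1/2$ is accessible through symmetrized last passage percolation \cite{BR01}, but the symmetry is special to that density. At the level of profiles, Olla and Tsai \cite{OT19} proved upper and lower bounds at speed $t^2$ for the TASEP, and large deviation principles hold for Gelfand--Tsetlin patterns \cite{JP24} and for the Airy line ensemble \cite{QR26}. To our knowledge the lower tail rate function of the periodic Brownian system had not been determined.

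On the integrable side, the closest work is that of Rodriguez \cite{Rod25}. He showed that for one-sided initial data the one-point distribution satisfies a Hirota bilinear equation in time, space and particle label. Large deviations of the KPZ equation were extracted formally from the KP equation in \cite{LD19}. Delay-differential analogues of the Painlev\'e equations go back to \cite{QCS92,GRM93}. Their relation to the intermediate long wave equation, whose dispersion relation has the form seen in \eqref{eqWeiss}, is discussed in \cite{GSV24}.

\section{Main Results}

We say that a system satisfies a lower tail large deviation principle with rate function $r_-$ if, for every $a>0$ and as $t\to\infty$ through the integers,
\begin{equation}
 t^{-2}\log\Pb\big(x_t(t)\le 2t-at\big)\longrightarrow-r_-(a).
\end{equation}
For the periodic system the law of $x_n(t)-n$ does not depend on $n$. The probability above therefore equals $F(t-at)$, where
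\[
 F(y)=\Pb\big(x^{\mathrm{flat}}_0(t)\le y\big),
\]
and we allow all real $t>0$. The dependence of $F$ on $t$ is suppressed.

\begin{theorem}\label{thmRate}
The periodic system satisfies a lower tail large deviation principle with rate function
\begin{equation}
 r_-^{\mathrm{flat}}(a)=\frac{a^3}{6}.
\end{equation}
More precisely, $F(t-at)\le e^{-a^3t^2/6}$ for all $t>0$ and $a>0$. There are also constants $C$ and $t_0$ such that, for $t\ge t_0$ and $a\ge t^{-2/3}$,
\begin{equation}\label{eqLower}
 F(t-at)\ge\exp\Big(-\frac{a^3t^2}{6}-Ct\big(a^{3/2}+a^2\big)\Big).
\end{equation}
\end{theorem}

The left tail of the GOE Tracy--Widom distribution predicts $a^3/6$ for small $a$. Treating the particles as free predicts the same expression for large $a$. The theorem shows that there is no crossover in between.

The Lambert function reappears at the next order, through its lower real branch. For $a>0$ let $\omega=\omega(a)$ be the positive solution of
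\begin{equation}\label{eqOmega}
 \omega-\log(1+\omega)=a,\qquad\text{that is,}\qquad \omega=-1-W_{-1}\big(-e^{-1-a}\big).
\end{equation}

\begin{theorem}\label{thmSharp}
Let $t\to\infty$, and let $a=a(t)$ be bounded with $at^{2/3}\to\infty$. Then
\begin{equation}\label{eqSharp}
 F(t-at)=\frac{2^{-5/24}\,e^{\zeta'(-1)/2}}{t^{1/24}\,\big(\omega(1+\omega)\big)^{1/8}}\,
 \exp\Big(-\frac{a^3}{6}\,t^2-\frac{\omega^2-2a}{4}\,t-\frac{a}{12}\Big)\big(1+o(1)\big),
\end{equation}
where $\zeta$ is the Riemann zeta function.
\end{theorem}

This covers every fixed $a>0$ as well as the entire range of moderate deviations. Both theorems are consequences of the following exact formula.

\begin{theorem}\label{thmDelay}
Fix $t>0$. There are smooth, strictly positive functions $p$ and $q$ on $\R$, with $p$ nonincreasing, that solve
\begin{equation}\label{eqDelay}
\begin{aligned}
 p'(y)&=\big(1+\beta(y)\big)p(y)-p(y-1),\\
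 q'(y)&=q(y+1)-\big(1+\beta(y)\big)q(y),
\end{aligned}
\qquad\quad \beta(y)=1+\frac{p(y)q(y)-y}{t},
\end{equation}
satisfy $p(y)=1+\Or(e^{-y})$ and $q(y)=y-t+\Or(ye^{-y})$ as $y\to+\infty$, and give
\begin{equation}\label{eqTW}
 F(s)=\exp\Big(-\int_s^\infty(y-s)\,U(y)\D y\Big),\qquad U(y)=1+\frac{p(y-1)q(y)-y}{t}.
\end{equation}
Moreover $U\ge0$ and $\beta(y)=\int_y^{y+1}U$.
\end{theorem}

The solution is constructed as a limit of explicit ratios of determinants. We do not claim that the listed properties characterize it, and uniqueness is not needed below.

\begin{remark}\rm
Two formal computations, not used in the proofs, place \eqref{eqDelay} in context. First, put $y=t+2^{-2/3}t^{1/3}s$ and expand the shifts to second order. The system becomes $p''=2\beta p$, $q''=2\beta q$ with $pq'-p'q=1$. Then $v=-\partial_s\log p$ solves the Painlev\'e II equation $\partial_s^2v=sv+2v^3$, which underlies the GOE distribution \cite{TW96}. It is in this sense that we call \eqref{eqDelay} a delay Painlev\'e equation. Second, linearize at $y=t+at$ around $p=1$, $q=y-t$. A perturbation decaying at the local rate $\mu$ must satisfy
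\[
 a=\frac{(e^{\mu}-1-\mu)(e^{-\mu}-1+\mu)}{e^\mu+e^{-\mu}-2},
\]
which is the saddle point equation of \cite{Wei25} for \eqref{eqWeiss}.
\end{remark}

Finally we turn to the Poisson initial condition. Writing $v=2-a$, the known rate function of the packed system is
\begin{equation}\label{eqPacked}
 r_-^{\mathrm{packed}}(a)=\frac{v^2}{3}-\frac{v^4+v(v^2+30)\sqrt{v^2+12}}{216}-\log\frac{v+\sqrt{v^2+12}}{6}.
\end{equation}
It behaves like $a^3/12$ as $a\to0$ and like $a^2/2$ as $a\to\infty$.

\begin{theorem}\label{thmStat}
Every deterministic ordered initial condition with $x_k(0)/k\to1$ as $|k|\to\infty$ satisfies a lower tail large deviation principle with rate function $a^3/6$. In particular this holds for almost every realization of the Poisson initial condition. Averaged over its initial condition, the Poisson system satisfies a lower tail large deviation principle with rate function $r_-^{\mathrm{packed}}$.
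\end{theorem}

\section{Half-periodic initial condition}\label{secHalf}

Fix $t>0$. In this section the particles carry the labels $n\ge1$ and start from $x_n(0)=n$. Let $\Phi_0(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$ and $\Phi_m(x)=\int_{-\infty}^x\Phi_{m-1}$, and put
\[
 g_i(s)=\Phi_i(s-i),\qquad i\ge1 .
\]
We build on Warren's formula \cite[Proposition 8]{War07}; see also \cite[Proposition 4.1]{FSW15}.

\begin{proposition}\label{propWarren}
The vector $(x_1(t),\dots,x_n(t))$ has the density $\det[g_i^{(j)}(v_j)]_{i,j=1}^n$ on $\{v_1\le\dots\le v_n\}$.
\end{proposition}

Let $u_1\le\dots\le u_n$, and integrate first $v_n$ over $[v_{n-1},u_n]$, then $v_{n-1}$ over $[v_{n-2},u_{n-1}]$, and so on. Each lower endpoint contributes a copy of the preceding column and drops out. Hence
\begin{equation}\label{eqCDF}
 \Pb\big(x_j(t)\le u_j\text{ for all }j\le n\big)=\det\big[g_i^{(j-1)}(u_j)\big]_{i,j=1}^n .
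\end{equation}
In particular the distribution function of the $n$-th particle is a Wronskian,
\[
 F_n(s)=\Pb(x_n(t)\le s)=\Wr(g_1,\dots,g_n)(s),\qquad F_0=1.
\]
It is positive, because with positive probability $B_1,\dots,B_n$ stay close to a steeply decreasing line.

Let $V_n=\operatorname{span}(g_1,\dots,g_n)$, and let $L_nf=\Wr(g_1,\dots,g_n,f)/F_n$ be the monic differential operator of order $n$ with kernel $V_n$. With $h_n=L_{n-1}g_n=F_n/F_{n-1}$ and $\beta_n=h_n'/h_n$ we have
\begin{equation}\label{eqFactor}
 L_n=(\partial-\beta_n)L_{n-1},
\end{equation}
since both sides are monic and annihilate $V_n$. We write $\dot L_n$ for the operator obtained by differentiating the coefficients of $L_n$. It has order at most $n-1$, and $(L_nf)'=L_nf'+\dot L_nf$.

Next, let $\chi_n(s,\cdot)$ be the unique element of $V_n$ whose derivatives at $s$ of orders $0,\dots,n-2$ vanish and whose derivative of order $n-1$ equals $(-1)^{n-1}$. Explicitly,
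\begin{equation}\label{eqChi}
 \chi_n(s,u)=\frac{1}{F_n(s)}\det\big[g_i(u),\,g_i(s),\,g_i'(s),\dots,g_i^{(n-2)}(s)\big]_{i=1}^n .
\end{equation}
We define $q_0(s)=s-t$ and, for $n\ge1$,
\begin{equation}
 p_n(s)=(-1)^{n-1}e^{s}L_{n-1}e^{-s},\qquad q_n(s)=\int_{-\infty}^s(u-t)\,e^{u-s}\chi_n(s,u)\D u .
\end{equation}
Thus $p_1=1$.

\begin{proposition}\label{propLattice}
For all $n\ge1$,
\begin{align}
 p_n'&=(1+\beta_n)p_n-p_{n+1}, & q_n'&=q_{n-1}-(1+\beta_n)q_n,\label{eqLat}\\
 p_nq_n&=s-t-n+t\beta_n, & p_{n+1}q_n&=s-t-n-t(\log F_n)''.\label{eqString}
\end{align}
Furthermore $p_n\ge1$ and $p_n'\le0$, and for every $y\in\R$,
\begin{equation}\label{eqLiminf}
 \liminf_{n\to\infty}F_n(n+y)\,q_n(n+y)\ge0 .
\end{equation}
\end{proposition}

The first identity in \eqref{eqString} is an analogue of the string equations for orthogonal polynomials, and it is where equal spacing enters. Apart from its linear term, the resulting system is an integrable lattice that also arises in the weak noise theory of the O'Connell--Yor polymer \cite{KLD24}.

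\begin{proof}
\emph{The linear equations.} The equation for $p_n$ follows from \eqref{eqFactor}. Since $L_{n-1}$ maps $V_n$ to the multiples of $h_n$, we have
\begin{equation}\label{eqLchi}
 \big(L_{n-1}\chi_n(s,\cdot)\big)(u)=(-1)^{n-1}h_n(u)/h_n(s).
\end{equation}
Let $n\ge2$. Differentiating the conditions that define $\chi_n$ shows that $\partial_s\chi_n-\chi_{n-1}$, as a function of $u$, has vanishing derivatives of orders $0,\dots,n-2$ at $u=s$. It belongs to $V_n$, so it is a multiple of $\chi_n(s,\cdot)$. Applying $L_{n-1}$ and using \eqref{eqLchi} identifies the factor:
\[
 \partial_s\chi_n=\chi_{n-1}-\beta_n(s)\chi_n.
\]
As $\chi_n(s,s)=0$, the equation for $q_n$ follows. For $n=1$ it is immediate from $\chi_1(s,u)=g_1(u)/g_1(s)$.

\emph{The nonlinear identities.} Consider the operators
\[
 \mathcal If(s)=\int_{-\infty}^s(u-t)e^{u-s}f(u)\D u,\qquad \mathcal Nf=tf'+(s-t)f-\mathcal If .
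\]
Repeated integration of $t\Phi_0'+x\Phi_0=0$ gives $t\Phi_m'+x\Phi_m=m\Phi_{m+1}$. Taking $m=j-1$, we find
\[
 (\partial+1)(\mathcal Ng_j-jg_j)=tg_j''+(s-j)g_j'-(j-1)g_j=0 .
\]
The function $\mathcal Ng_j-jg_j$ tends to zero at $-\infty$. Therefore
\begin{equation}
 \mathcal Ng_j=jg_j\qquad\text{for all }j\ge1.
\end{equation}
Fix $s_0$ and let $f=\chi_n(s_0,\cdot)$. Then $\mathcal Nf-nf\in V_{n-1}$, so $L_{n-1}(\mathcal Nf-nf)=0$. We evaluate each term at $s_0$, using that $f=\Or((s-s_0)^{n-1})$:
\[
 L_{n-1}f=(-1)^{n-1},\qquad L_{n-1}\big((s-t)f\big)=(-1)^{n-1}(s_0-t),\qquad L_{n-1}f'=(-1)^{n-1}\beta_n(s_0).
\]
The last equality follows from \eqref{eqLchi} and $\dot L_{n-1}f(s_0)=0$. Finally, $\mathcal If(s)=e^{s_0-s}q_n(s_0)+\Or((s-s_0)^n)$, so $L_{n-1}\mathcal If$ equals $(-1)^{n-1}p_nq_n$ at $s_0$. Adding up gives the first identity in \eqref{eqString}.

Differentiating it and using \eqref{eqLat} yields $1+t\beta_k'=p_kq_{k-1}-p_{k+1}q_k$. The sum over $k=1,\dots,n$ telescopes to the second identity.

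\emph{The signs of $p_n$ and $p_n'$.} By Lemma~\ref{lemTP} below, every finite subfamily of
\[
 g_1',\ g_1,\ g_2',\ g_2,\ g_3',\ \dots,
\]
taken in this order, has a nonnegative Wronskian. We combine this with the identity
\begin{equation}\label{eqWrExp}
 \Wr(e^{-s},f_1,\dots,f_k)=e^{-s}\Wr(f_1'+f_1,\dots,f_k'+f_k).
\end{equation}
It gives $p_{n+1}=\Wr(g_1'+g_1,\dots,g_n'+g_n)/F_n$, which is at least $1$ by multilinearity.

Next, $p_{n+1}'=(-1)^ne^s\dot L_ne^{-s}$. At a given point, the derivatives of $e^{-s}$ up to order $n-1$ agree with those of a combination $\sum_{j\le n}\alpha_jg_j$. By Cramer's rule and \eqref{eqWrExp}, $(-1)^{j-1}\alpha_j\ge0$. On the other hand,
\[
 \dot L_ng_j=-L_ng_j'=(-1)^{n-j}\Wr(g_1,\dots,g_{j-1},g_j',g_j,\dots,g_n)/F_n ,
\]
and this Wronskian is nonnegative. Hence $p_{n+1}'=(-1)^ne^s\sum_j\alpha_j\dot L_ng_j\le0$.

\emph{The sign of $q_n$.} Let $E_1,\dots,E_n$ be independent $\mathrm{Exp}(1)$ variables, independent of the particles, and put $u_j=s-(E_j+\dots+E_n)$. The vector $(u_j)$ has density $e^{u_1-s}$ on $\{u_1\le\dots\le u_n\le s\}$. Let $\mathcal A_n$ be the event that $x_j(t)\le u_j$ for all $j\le n$. Integrating \eqref{eqCDF} over $u_n,\dots,u_2$ as before produces the determinant in \eqref{eqChi}. Therefore
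\[
 F_n(s)q_n(s)=\E\big[(u_1-t)\mathbf 1_{\mathcal A_n}\big]\ge-\E\big[|1+B_1(t)-t|\,\mathbf 1_{\mathcal A_n}\big],
\]
where we used $u_1\ge x_1(t)=1+B_1(t)$ on $\mathcal A_n$.

Now take $s=n+y$. Since $x_j(t)\ge j+B_j(t)$, the event $\mathcal A_n$ requires $B_j(t)\le y-1+\sum_{i=j}^n(1-E_i)$ for all $j\le n$. Thus $\Pb(\mathcal A_n)\le\E[2^{-\nu_n}]$, where $\nu_n$ counts the visits of a centered random walk to $(-\infty,1-y]$ during its first $n$ steps. Almost surely $\nu_n\to\infty$. So $\Pb(\mathcal A_n)\to0$, and \eqref{eqLiminf} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lemTP}
If $0\le m_1\le\dots\le m_k$ are integers and $b_1\le\dots\le b_k$, then
\[
\Wr\big(\Phi_{m_1}(\cdot-b_1),\dots,\Phi_{m_k}(\cdot-b_k)\big)\ge0.
\]
\end{lemma}

\begin{proof}
We use induction on $m=m_k$. For $m=0$ the Wronskian is $\prod_i\Phi_0(s-b_i)\prod_{i<j}(b_j-b_i)/t$. Let $m\ge1$. For each $i<k$ with $m_i=m$, in increasing order, subtract the $(i+1)$-th function from the $i$-th. With $b_{k+1}=\infty$, every function with $m_i=m$ has then become $\int_{b_i}^{b_{i+1}}\Phi_{m-1}(\cdot-b)\D b$. By multilinearity the Wronskian is an integral of Wronskians of the same type with largest index $m-1$.
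\end{proof}

\section{Periodic initial condition}

We need two known facts. The variable $Y_{k,n}(t)$ is distributed as the largest eigenvalue of a GUE matrix of size $m=n-k+1$ with entries of variance $t$ \cite{Bar01,GTW01}. Its mean is thus at most $C_0\sqrt{mt}$ for an absolute constant $C_0$, and Gaussian concentration gives
\begin{equation}\label{eqConc}
 \Pb\big(Y_{k,n}(t)>C_0\sqrt{mt}+u\big)\le e^{-u^2/2t},\qquad u\ge0.
\end{equation}
The second fact concerns the GOE Tracy--Widom distribution $F_{\mathrm{GOE}}$. The limit in the next proposition is \cite[Theorem 2.4]{FSW15} combined with \cite{FS05}, and the tail expansion is proved in \cite{BBD08}.

\begin{proposition}\label{propGOE}
For every $s\in\R$, $F(t+2^{-2/3}t^{1/3}s)\to F_{\mathrm{GOE}}(s)>0$ as $t\to\infty$. As $\sigma\to\infty$,
\[
 F_{\mathrm{GOE}}(-\sigma)=2^{-11/48}e^{\zeta'(-1)/2}\,\sigma^{-1/16}\exp\Big(-\frac{\sigma^3}{24}-\frac{\sigma^{3/2}}{3\sqrt2}\Big)\big(1+o(1)\big).
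\]
\end{proposition}

\subsection{The delay equations}

\begin{proof}[Proof of Theorem~\ref{thmDelay}]
Constants in this proof may depend on $t$. We write $\hat F_n(y)=F_n(n+y)$, and define $\hat\beta_n$, $\hat p_n$, $\hat q_n$ by the same shift. By \eqref{eqLPP},
\[
 \hat F_n(y)=\Pb\Big(\max_{-n<k\le0}\{k+Y_{k,0}(t)\}\le y\Big)\ \downarrow\ F(y)\qquad\text{as }n\to\infty .
\]
The event here is jointly convex in $y$ and the Brownian paths. So $\hat F_n$ and $F$ are log-concave \cite{Bor74}.

We check that $F>0$. Given $M$ and $c>0$, with positive probability $|B_k(u)+cu|\le1/(2M)$ for all $u\le t$ and $-M<k\le0$. On this event
\[
x^{\mathrm{flat}}_0(t)\le\max\Big\{1-ct,\ 1+\sup_{u\le t}x^{\mathrm{flat}}_{-M}(u)\Big\}.
\]
The supremum is independent of the event. It has the law of $\sup_{u\le t}x^{\mathrm{flat}}_0(u)-M$, which is finite by \cite[Proposition 2.1]{FSW15}. Taking $M$ and $c$ large shows that $F(y)>0$ for any given $y$.

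By \eqref{eqConc} and a union bound, $-\log F(y)\le Ce^{-y}$ for $y\ge0$. Concavity gives $0\le(\log\hat F_n)'(y)\le-\log F(y-1)$. Since
\begin{equation}\label{eqBetaHat}
 \hat\beta_n(y)=(\log\hat F_n)'(y)-(\log\hat F_{n-1})'(y+1),
\end{equation}
the functions $(\log\hat F_n)'$ and $\hat\beta_n$ are locally bounded, and are $\Or(e^{-y})$ as $y\to+\infty$, uniformly in $n$.

Next we bound $\hat p_n$. By \eqref{eqString} there is $y_0\ge1$ such that $\hat p_k\hat q_k\ge1$ on $[y_0,\infty)$ for all $k\ge1$. For $s\ge n+y_0$ and $k\le n$ this gives
\[
 \log\frac{p_{k+1}}{p_k}\le\frac{p_{k+1}q_k-p_kq_k}{p_kq_k}\le t\big(|\beta_k|-(\log F_k)''\big).
\]
Sum over $k\le n$ and integrate over $[n+y,n+y+1]$. As $p_{n+1}$ is nonincreasing, we obtain
\begin{equation}\label{eqpTail}
 0\le\log\hat p_{n+1}(y)\le C\sum_{k=1}^ne^{-(y+n-k)}\le Ce^{-y},\qquad y\ge y_0 .
\end{equation}
In the shifted variable, \eqref{eqLat} reads
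\begin{equation}\label{eqLatHat}
 \hat p_n'(y)=(1+\hat\beta_n)\hat p_n(y)-\hat p_{n+1}(y-1),\qquad
 \hat q_n'(y)=\hat q_{n-1}(y+1)-(1+\hat\beta_n)\hat q_n(y).
\end{equation}
Integrating the first equation over $[y,y+\frac12]$ and using monotonicity gives
\[
 \tfrac12\,\hat p_{n+1}\big(y-\tfrac12\big)\le\hat p_n(y)\Big(2+\int_y^{y+1/2}|\hat\beta_n|\Big).
\]
Hence the bound \eqref{eqpTail} propagates to the left, and $\hat p_n$ is locally bounded uniformly in $n$. The same holds for $\hat q_n=(y-t+t\hat\beta_n)/\hat p_n$. By \eqref{eqLatHat}, both sequences are locally equicontinuous.

The second identity in \eqref{eqString} now shows that $(\log\hat F_n)''$ is locally bounded and equicontinuous. Thus $\log\hat F_n\to\log F$ in $C^2_{\mathrm{loc}}$. Put $U=-(\log F)''\ge0$ and $\beta(y)=\int_y^{y+1}U$. By \eqref{eqString} and \eqref{eqBetaHat}, locally uniformly,
\begin{equation}\label{eqProducts}
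 \hat\beta_n\to\beta,\qquad \hat p_n(y)\hat q_n(y)\to y-t+t\beta(y),\qquad \hat p_{n+1}(y-1)\hat q_n(y)\to y-t+tU(y).
\end{equation}
On $[y_0,\infty)$ we may divide the last two limits. Then \eqref{eqLatHat} shows that $\hat p_n'/\hat p_n$ converges locally uniformly there, and by \eqref{eqpTail} so does $\hat p_n$. Suppose that $\hat p_n$ converges on some half-line $[y_1,\infty)$. The integrated form of \eqref{eqLatHat} and equicontinuity then give convergence on $[y_1-1,\infty)$. Therefore $\hat p_n\to p$ and $\hat q_n\to q$ locally uniformly on $\R$, where $p\ge1$ is nonincreasing.

Passing to the limit in \eqref{eqLatHat} and \eqref{eqProducts} gives \eqref{eqDelay} and the formula for $U$. Smoothness follows from \eqref{eqDelay}. The behavior at $+\infty$ follows from \eqref{eqpTail} and $\beta=\Or(e^{-y})$. Integrating $U$ twice from $+\infty$ gives \eqref{eqTW}.

Finally, $q\ge0$ by \eqref{eqLiminf}. If $q(y)=0$, then $q'(y)=0$, and \eqref{eqDelay} forces $q(y+1)=0$. Iterating this contradicts $q\to\infty$. So $q>0$.
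\end{proof}

\subsection{The rate function}

From now on we regard $a=a(y)=1-y/t$ as a function of $y$, and we put
\[
 R(y)=p(y)q(y),\qquad J(y)=p(y-1)q(y),\qquad \rho(y)=\frac{p(y-1)}{p(y)},\qquad \lambda(y)=-\frac{p'(y)}{p(y)} .
\]
Theorem~\ref{thmDelay} states that $R,J>0$, that $\lambda,\beta\ge0$, and that
\begin{gather}
 \beta=a+R/t,\qquad U=a+J/t,\qquad J=\rho R,\label{eqBU}\\
 \rho(y)=\exp\int_{y-1}^y\lambda=1+\lambda(y)+\beta(y),\label{eqRho}\\
 R(y)+\frac12=\int_y^{y+1}J .\label{eqR}
\end{gather}
The last line is the relation $\beta=\int_y^{y+1}U$. The task is to show that $J/t$ is a small correction in $U$.

\begin{lemma}\label{lemApriori}
There is an absolute constant $C$ such that, for $t\ge1$ and $a=a(y)\ge3t^{-2/3}$,
\begin{equation}\label{eqApriori}
 \rho(y)-1\ge\frac{1}{2+4a^{-1/2}},\qquad \int_y^{y+1}J\le C\big(1+a^{-1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
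Consider
\[
 D(y)=\int_{y-1}^yp(v)\D v-p(y)=\int_{y-1}^y(v-y+1)\,|p'(v)|\D v\le p(y-1)-p(y).
\]
By \eqref{eqDelay}, $D'=-\beta p\le0$, and $D$ vanishes at $+\infty$. So for every $m>0$,
\[
 D(y)\ge p(y+m)\int_y^{y+m}\beta,\qquad (m+1)D(y)\ge\int_y^{y+m+1}D\ge\frac{p(y)-p(y+m)}{2}.
\]
Together these give $p(y)\le D(y)\big(2m+2+1/\int_y^{y+m}\beta\big)$. If $a\ge t^{-2/3}$, we choose $m=a^{-1/2}\le at$. Since $\beta(v)\ge a(v)$, we then have $\int_y^{y+m}\beta\ge ma/2$. This proves the first inequality, in fact for all $a\ge t^{-2/3}$.

For the second one let $S(y)=\int_y^{y+1}(y+1-v)R(v)\D v$. By \eqref{eqR},
\begin{equation}\label{eqS}
 S'(y)=\int_y^{y+1}R-R(y)=\frac12-\int_y^{y+1}(\rho-1)R .
\end{equation}
On $(-\infty,t]$ we have $\rho-1\ge\beta\ge R/t$. By the Cauchy--Schwarz inequality, $S'\le\frac12-3S^2/t$ on $(-\infty,t-1]$. If $S$ exceeded $\sqrt{t/6}$ at a point of this half-line, it would blow up at a finite distance to the left. Hence $S$ is bounded there.

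Now let $a(z+1)\ge t^{-2/3}$ and $\kappa=(2+4a(z+1)^{-1/2})^{-1}$. The first inequality and \eqref{eqS} give $S'\le\frac12-\kappa S$ on $(-\infty,z]$. So $e^{\kappa y}(S(y)-\frac1{2\kappa})$ is nonincreasing there, and it tends to zero at $-\infty$. This yields $S(z)\le1+2a(z+1)^{-1/2}$.

Finally, by \eqref{eqR},
\[
 \int_y^{y+1}J\le\int_{y-1}^{y+1}\Big(R+\frac12\Big)\le1+2\sum_{i=-2}^{1}S\Big(y+\frac i2\Big).
\]
Since $a(y+\frac32)\ge a/2\ge t^{-2/3}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmRate}]
Let $z>0$. From $U(y)\ge\max\{a(y),0\}$ and \eqref{eqTW} we get
\[
 -\log F(t-z)\ge\int_{t-z}^t(y-t+z)\,a(y)\D y=\frac{z^3}{6t}.
\]
With $z=at$ this is the upper bound on $F$.

For the lower bound let $y_0=t-3t^{1/3}$. By Proposition~\ref{propGOE} and concavity, $-\log F(y_0)\le C$ and $(\log F)'(y_0)\le Ct^{-1/3}$ for large $t$. This settles the range $t^{1/3}\le z\le3t^{1/3}$. For larger $z$, Lemma~\ref{lemApriori} gives $\int_{t-z}^{y_0}J\le C(z+\sqrt{tz})$. Taylor's formula at $y_0$ and \eqref{eqBU} then yield
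\[
 -\log F(t-z)\le C+Czt^{-1/3}+\frac{z^3}{6t}+\frac{Cz}{t}\big(z+\sqrt{tz}\big).
\]
For $z\ge t^{1/3}$ the first two terms are at most a constant times $z^{3/2}t^{-1/2}$. Setting $z=at$ gives \eqref{eqLower}.
\end{proof}

\subsection{Sharp asymptotics}

The small parameter is $\e=t^{-1}a^{-3/2}$. Estimates in the next proof are understood as follows: for every $A>0$ they hold whenever $0<a\le A$ and $\e\le\e_0(A)$, with constants that depend only on $A$. In this range both $t$ and $at=\e^{-1}a^{-1/2}$ are large. Since $A$ is arbitrary, an estimate that has been established may be used on the whole interval $[y-at/2,y+at/2]$, where $a$ and $\e$ change by bounded factors.

\begin{proof}[Proof of Theorem~\ref{thmSharp}]
\emph{Step 1: pointwise bounds.} We claim that
\begin{equation}\label{eqPointwise}
 c\sqrt a\le\rho-1\le C\sqrt a,\qquad 0\le\lambda\le C\sqrt a,\qquad R\le J\le C/\sqrt a .
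\end{equation}
The lower bound on $\rho$ is in Lemma~\ref{lemApriori}. For the upper bound let $\bar\lambda(y)=\int_{y-1}^y(v-y+1)\lambda(v)\D v$, so that $0\le\bar\lambda\le\log\rho$. By \eqref{eqRho},
\[
 \bar\lambda'=\lambda-\log\rho=(\rho-1-\log\rho)-\beta\ge\tfrac12\bar\lambda^2-\beta .
\]
Put $m=a(y)^{-1/2}$. On $[y,y+m]$ the function $Z(v)=\bar\lambda(v)-\int_v^{y+m}\beta$ satisfies $Z'\ge\frac12\max\{Z,0\}^2$. It does not blow up, so $Z(y)\le2/m$. By \eqref{eqBU} and Lemma~\ref{lemApriori},
\[
 \bar\lambda(y)\le\frac2m+ma+\frac1t\int_y^{y+m}J\le3\sqrt a+\frac{C}{ta}\le C\sqrt a .
\]
Hence $\log\rho(y)\le2\bar\lambda(y)+2\bar\lambda(y-\frac12)\le C\sqrt a$. The remaining bounds follow from $\lambda\le\rho-1$, from \eqref{eqR} and \eqref{eqApriori}, and from $J=\rho R$.

\emph{Step 2: expansion of $\lambda$ and $J$.} Regard $\omega$ and $\Lambda=\log(1+\omega)$ as functions of $y$. By \eqref{eqOmega},
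\[
 \omega'=-\frac{1+\omega}{t\omega},\qquad\Lambda'=-\frac1{t\omega}.
\]
Also $\omega$ is comparable to $\sqrt a$. So in the explicit expressions below, each derivative gains a factor $\Or(1/(at))=\Or(\e\sqrt a)$. Define
\[
 \tilde\lambda=\Lambda-\frac1{2t\omega},\qquad \tilde\rho(y)=\exp\int_{y-1}^y\tilde\lambda,\qquad
 \tilde J=\frac{1+\omega}{2\omega}-\frac{(1+\omega)^2}{4t\omega^4}.
\]
Taylor expansion gives
\[
 \tilde\rho=1+\omega+\Or(a^{3/2}\e^2),\qquad\int_y^{y+1}\tilde J=\tilde J+\frac{1+\omega}{4t\omega^3}+\Or(\e^2).
\]
Consequently
\begin{equation}\label{eqApprox}
 \tilde\rho-1-\tilde\lambda=a+\frac1{2t\omega}+\Or(a^{3/2}\e^2),\qquad
 \tilde J=(1+\omega)\Big(\int_y^{y+1}\tilde J-\frac12\Big)+\Or(\e^2).
\end{equation}

We show for $j=0$ and $j=1$ that
\begin{equation}\label{eqBoot}
 R=\frac1{2\omega}+\Or(\e^ja^{-1/2})\quad\Longrightarrow\quad
 \lambda=\tilde\lambda+\Or(\e^{j+1}a^{1/2}),\quad J=\tilde J+\Or(\e^{j+1}a^{-1/2}).
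\end{equation}
Let $f=\lambda-\tilde\lambda$. Then $\rho-\tilde\rho=k\int_{y-1}^yf$, where the function $k=\int_0^1\rho^\theta\tilde\rho^{1-\theta}\D\theta$ lies between $1+c\sqrt a$ and $C$. Subtracting \eqref{eqApprox} from \eqref{eqRho} gives
\[
 k(y)\int_{y-1}^yf-f(y)=\frac1t\Big(R-\frac1{2\omega}\Big)+\Or(a^{3/2}\e^2)=\Or(a\e^{j+1}).
\]
We apply Lemma~\ref{lemStab} below on the interval centered at $y$, with $\ell=at/2$, $\kappa=c\sqrt a$ and $M=C\sqrt a$. Since $\kappa\ell=c/(2\e)$, the exponential term there is negligible. We obtain the claim for $\lambda$, and with it
\[
\rho=1+\omega+\Or(\e^{j+1}a^{1/2}).
\]
Next let $f=J-\tilde J$. By \eqref{eqBU} and \eqref{eqR}, $J=\rho\,(\int_y^{y+1}J-\frac12)$. Together with \eqref{eqApprox} this gives
\[
 f(y)-\rho(y)\int_y^{y+1}f=\Or(\e^{j+1}).
\]
The mirror image of Lemma~\ref{lemStab}, with $k=\rho$ and $M=C/\sqrt a$, proves the claim for $J$.

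The hypothesis of \eqref{eqBoot} holds for $j=0$ by \eqref{eqPointwise}. As $R=J/\rho$, the conclusions for $j=0$ give the hypothesis for $j=1$. Thus
\begin{equation}\label{eqExpansion}
 \lambda=\tilde\lambda+\Or(\e^2a^{1/2}),\qquad J=\tilde J+\Or(\e^2a^{-1/2}).
\end{equation}

Now introduce
\[
 G(y)=\frac{a^3t^2}{6}+\frac{(\omega^2-2a)t}{4}+\frac18\log\big(\omega(1+\omega)\big)+\frac a{12}.
\]
Direct differentiation gives
\begin{equation}\label{eqGprime}
 -G'=\frac{a^2t}{2}+\frac\omega2+\frac1t\Big(\frac1{8\omega^2}+\frac1{4\omega}+\frac1{12}\Big),\qquad G''=a+\frac{\tilde J}{t}.
\end{equation}
By \eqref{eqBU} and \eqref{eqExpansion}, the function $\Delta=\log F+G$ satisfies
\begin{equation}\label{eqDelta2}
 \Delta''=\Or\big(t^{-3}a^{-7/2}\big).
\end{equation}
It remains to fix two constants of integration.

\emph{Step 3: a first integral.} Put
\[
 X(y)=\int_y^{y+1}\lambda(v-1)J(v)\D v,\qquad T(y)=\int_y^{y+1}(y+1-v)J(v)\D v .
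\]
We claim that, exactly and for all $t>0$ and $y\in\R$,
\begin{equation}\label{eqHam}
 (\log F)'=\frac{a^2t}{2}+\frac a2+X-\lambda R+\frac1t\Big(T-\frac{R^2}{2}-\frac16\Big).
\end{equation}
Indeed, \eqref{eqR} gives $R'(y)=J(y+1)-J(y)$. From \eqref{eqRho} we get $\rho'/\rho=\lambda(y)-\lambda(y-1)$ and $\rho'=\lambda'+(R'-1)/t$. Therefore
\[
 X'=\lambda R'+\rho'R=(\lambda R)'+\frac{RR'-R}{t},\qquad T'=R+\frac12-J .
\]
So the right side of \eqref{eqHam} has derivative $-a-J/t=(\log F)''$. As $y\to+\infty$, up to exponentially small errors, we have $\lambda=X=0$, $R=J=y-t$ and $T=\frac{y-t}2+\frac16$. Both sides of \eqref{eqHam} thus tend to zero, which proves the claim.

We evaluate \eqref{eqHam} at the point where $a=A$, so that $\e$ is of order $1/t$. For $v\in[y,y+1]$, \eqref{eqExpansion} gives $\lambda(v-1)-\lambda(y)=(y+1-v)/(t\omega)+\Or(t^{-2})$. Using \eqref{eqR},
\[
 X-\lambda R=\frac{\lambda(y)}2+\int_y^{y+1}\big(\lambda(v-1)-\lambda(y)\big)J(v)\D v=\frac\Lambda2+\frac{1}{4t\omega^2}+\Or(t^{-2}).
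\]
Moreover,
\[
 T-\frac{R^2}2-\frac16=\frac1{4\omega}-\frac1{8\omega^2}+\frac1{12}+\Or(t^{-1}).
\]
Since $a+\Lambda=\omega$, comparison with \eqref{eqGprime} shows that $\Delta'=\Or(t^{-2})$ at this point. Integrating \eqref{eqDelta2} from there gives $\Delta'=\Or(t^{-2}a^{-5/2})$. One more integration yields
\begin{equation}\label{eqDelta0}
 |\Delta(y_1)-\Delta(y_2)|\le C\e(y_1)\qquad\text{whenever }0<a(y_1)\le a(y_2)\le A\text{ and }\e(y_1)\le\e_0 .
\end{equation}

\emph{Step 4: the constant.} Fix a large $\sigma$ and let $y_\sigma=t-2^{-2/3}t^{1/3}\sigma$, so that $\e(y_\sigma)=2\sigma^{-3/2}$. As $a\to0$ we have $\omega\sim\sqrt{2a}$ and $\omega^2-2a\sim\frac23\omega^3$. Hence, as $t\to\infty$,
\[
 G(y_\sigma)+\frac{\log t}{24}\longrightarrow\frac{\sigma^3}{24}+\frac{\sigma^{3/2}}{3\sqrt2}+\frac{\log\sigma}{16}+\frac{\log2}{48}.
\]
Proposition~\ref{propGOE} now gives
\[
 \lim_{\sigma\to\infty}\lim_{t\to\infty}\Big(\Delta(y_\sigma)+\frac{\log t}{24}\Big)=-\frac5{24}\log2+\frac{\zeta'(-1)}2 .
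\]
Let $a(t)\le A$ be as in the theorem. For large $t$, \eqref{eqDelta0} shows that $|\Delta(t-a(t)t)-\Delta(y_\sigma)|\le C\sigma^{-3/2}$. Sending $t\to\infty$ and then $\sigma\to\infty$ in $F=e^{\Delta-G}$ proves \eqref{eqSharp}.
\end{proof}

We still owe the linear estimate used in Step 2. It assumes no regularity of the coefficient beyond continuity, which is why the bounds \eqref{eqPointwise} are enough to start the iteration.

\begin{lemma}\label{lemStab}
For every $K>1$ there are $C,c>0$ with the following property. Let $\ell\ge20$ and $\kappa,\eta,M>0$. Let $f$ and $k$ be continuous on $[-\ell,\ell]$, with $|f|\le M$, $1+\kappa\le k\le K$ and
\begin{equation}\label{eqLin}
 \Big|f(y)-k(y)\int_{y-1}^yf\Big|\le\eta\qquad\text{for }-\ell+1\le y\le\ell .
\end{equation}
Then $|f(0)|\le C\big(\eta/\kappa+Me^{-c\kappa\ell}\big)$.
\end{lemma}

\begin{proof}
The function $g=f-\eta/\kappa$ satisfies $g(y)\ge k(y)\int_{y-1}^yg$. Suppose that $g\ge\theta>0$ on a unit interval $[z,z+1]$. Then $g$ cannot come down to $\theta$ on $[z+1,\ell]$, and hence $g\ge(1+\kappa)\theta$ there. Iterate this and compare with $g\le M$. It follows that every unit interval in $[-\ell,4]$ contains a point where $f\le\delta$, with
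\[
 \delta=\eta/\kappa+2M(1+\kappa)^{6-\ell}.
\]

Let $v(y)=\int_0^yf$ and $w(y)=v(y)-\delta y$. At any point $y\ge-\ell+1$ with $f(y)\le\delta$, \eqref{eqLin} gives $v(y)-v(y-1)\le(\delta+\eta)/(1+\kappa)<\delta$. This means $w(y-1)>w(y)$.

Fix $z\in[-\ell+1,0]$, and choose $z'\in[z+3,z+4]$ with $f(z')\le\delta$. A maximum point $y>z$ of $w$ on $[z-1,z']$ would either be interior or equal $z'$. In both cases $f(y)\le\delta$, so $w(y-1)>w(y)$, a contradiction. Therefore
\[
\max_{[z-1,z+3]}v\le\max_{[z-1,z]}v+4\delta.
\]
The same reasoning applies to $-f$. Write $\Omega(z)$ for the oscillation of $v$ on $[z-1,z]$, and $\Omega^*(z)$ for its oscillation on $[z-1,z+3]$. We have shown that
\begin{equation}\label{eqOsc}
 \Omega^*(z)\le\Omega(z)+8\delta .
\end{equation}

Now let $\psi$ be either $\max_{[z-1,z+3]}v-v$ or $v-\min_{[z-1,z+3]}v$. It is nonnegative on $[z-1,z+3]$. By \eqref{eqLin} it satisfies $\psi'(u)\le K\psi(u)-\psi(u-1)+\eta$ on $[z,z+3]$. For $y\in[z,z+1]$, multiply by $e^{-K(u-y)}$ and integrate over $[y,y+2]$. This gives
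\[
 \psi(y)\ge e^{-2K}\int_z^{z+1}\psi-2\eta .
\]
The two choices of $\psi$ add up to $\Omega^*(z)$, and their minima over $[z,z+1]$ add up to $\Omega^*(z)-\Omega(z+1)$. Using \eqref{eqOsc}, we get
\[
 \Omega(z+1)\le(1-e^{-2K})\,\Omega^*(z)+4\eta\le(1-e^{-2K})\,\Omega(z)+8\delta+4\eta .
\]
Iterating over the integers $z$ from $-\lfloor\ell\rfloor+1$ to $-1$, and starting from $\Omega\le M$, we find
\[
\Omega(0)\le C(\delta+\eta)+M(1-e^{-2K})^{\ell-2}.
\]
Since $|f(0)|\le K\Omega(0)+\eta$ and $\kappa\le K-1$, the lemma follows.
\end{proof}

\section{Poisson initial condition}

Here we rely on the lower tail of the GUE. It follows from the large deviation principle of \cite{BG97}, and the variational problem is solved in \cite{DM08}.

\begin{proposition}\label{propGUE}
Let $\lambda_{\max}$ be the largest eigenvalue of an $m\times m$ GUE matrix with entries of variance one. For $a>0$, with $r_-^{\mathrm{packed}}$ as in \eqref{eqPacked},
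\[
\lim_{m\to\infty}m^{-2}\log\Pb\big(\lambda_{\max}\le(2-a)\sqrt m\big)=-r_-^{\mathrm{packed}}(a).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thmStat}]
For the initial condition $x_k(0)=bk$ with $b>0$, Brownian scaling shows that $x_0(t)$ has the law of $b\,x_0^{\mathrm{flat}}(t/b^2)$. By Theorem~\ref{thmRate}, for $u<1/b$,
\begin{equation}\label{eqScaled}
 t^{-2}\log\Pb\big(x_0(t)\le ut\big)\longrightarrow-\frac{(1-ub)^3}{6b^4}.
\end{equation}
Now let $x_k(0)/k\to1$ as $|k|\to\infty$, and fix a small $\delta>0$. For large $t$ and all $k\le t$,
\[
 (1-2\delta)t-(1+\delta)(t-k)\le x_k(0)\le(1+2\delta)t-(1-\delta)(t-k).
\]
Formula \eqref{eqLPP} is monotone in the initial condition. So $\Pb(x_t(t)\le2t-at)$ lies between two probabilities of the form \eqref{eqScaled}, with $b=1\mp\delta$ and $u=1-a\mp2\delta$. Letting $\delta\to0$ gives the rate $a^3/6$. The Poisson initial condition satisfies the assumption almost surely, by the law of large numbers.

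For the averaged system, \eqref{eqLPP} gives $x^{\mathrm{stat}}_t(t)\ge Y_{1,t}(t)$. Proposition~\ref{propGUE} then provides the upper bound on the probability. For the lower bound consider the event
\[
 \mathcal E=\Big\{\xi_k\le1/t\ \text{ for }1\le k\le t,\quad \xi_0\ge t^{7/4},\quad \xi_{-1}+\dots+\xi_{-j}\ge j/2\ \text{ for all }j\ge1\Big\}.
\]
The last condition has a fixed positive probability, so $\Pb(\mathcal E)\ge c(2t)^{-t}e^{-t^{7/4}}=e^{-o(t^2)}$. On $\mathcal E$ we have $x_k(0)\le1$ for $0\le k\le t$, and $x_{-1-j}(0)\le-t^{7/4}-j/2$ for $j\ge0$. Also $Y_{k,t}\le Y_{0,t}$ for $0\le k\le t$. With $v=2-a$, it follows that
\[
 \Pb\big(x_t^{\mathrm{stat}}(t)\le vt\,\big|\,\mathcal E\big)\ge\Pb\big(Y_{0,t}(t)\le vt-1\big)-\sum_{j\ge0}\Pb\Big(Y_{-1-j,t}(t)>vt+t^{7/4}+\frac j2\Big).
\]
Apply \eqref{eqConc} with $m=t+j+2$, using $C_0\sqrt{mt}\le m/4+C_0^2t$. For large $t$ the $j$-th summand is at most $\exp\big(-(\frac12t^{7/4}+\frac j4)^2/2t\big)$, so the sum is $\Or(e^{-t^{5/2}/8})$. By Proposition~\ref{propGUE} and the continuity of $r_-^{\mathrm{packed}}$, the first term is $\exp\big(-t^2r_-^{\mathrm{packed}}(a)+o(t^2)\big)$. It dominates the sum, and multiplying by $\Pb(\mathcal E)$ completes the proof.
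\end{proof}

\begin{thebibliography}{BEMN11}

\bibitem[Bar01]{Bar01} Yu.~Baryshnikov. GUEs and queues. \emph{Probab. Theory Related Fields} 119 (2001), 256--274.

\bibitem[BBD08]{BBD08} J.~Baik, R.~Buckingham and J.~DiFranco. Asymptotics of Tracy--Widom distributions and the total integral of a Painlev\'e II function. \emph{Comm. Math. Phys.} 280 (2008), 463--497.

\bibitem[BEMN11]{BEMN11} G.~Borot, B.~Eynard, S.~N. Majumdar and C.~Nadal. Large deviations of the maximal eigenvalue of random matrices. \emph{J. Stat. Mech.} (2011), P11024.

\bibitem[BG97]{BG97} G.~Ben Arous and A.~Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields} 108 (1997), 517--542.

\bibitem[Bor74]{Bor74} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12 (1974), 239--252.

\bibitem[BR01]{BR01} J.~Baik and E.~M. Rains. Algebraic aspects of increasing subsequences. \emph{Duke Math. J.} 109 (2001), 1--65.

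\bibitem[DM08]{DM08} D.~S. Dean and S.~N. Majumdar. Extreme value statistics of eigenvalues of Gaussian random matrices. \emph{Phys. Rev. E} 77 (2008), 041108.

\bibitem[DZ99]{DZ99} J.-D. Deuschel and O.~Zeitouni. On increasing subsequences of i.i.d. samples. \emph{Combin. Probab. Comput.} 8 (1999), 247--263.

\bibitem[FS05]{FS05} P.~L. Ferrari and H.~Spohn. A determinantal formula for the GOE Tracy--Widom distribution. \emph{J. Phys. A} 38 (2005), L557--L561.

\bibitem[FSW15]{FSW15} P.~L. Ferrari, H.~Spohn and T.~Weiss. Scaling limit for Brownian motions with one-sided collisions. \emph{Ann. Appl. Probab.} 25 (2015), 1349--1382.

\bibitem[GRM93]{GRM93} B.~Grammaticos, A.~Ramani and I.~C. Moreira. Delay-differential equations and the Painlev\'e transcendents. \emph{Physica A} 196 (1993), 574--590.

\bibitem[GSV24]{GSV24} J.~Gibbons, A.~Stokes and A.~P. Veselov. Delay Painlev\'e-I equation, associated polynomials and Masur--Veech volumes. arXiv:2401.08343.

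\bibitem[GTW01]{GTW01} J.~Gravner, C.~A. Tracy and H.~Widom. Limit theorems for height fluctuations in a class of discrete space and time growth models. \emph{J. Stat. Phys.} 102 (2001), 1085--1132.

\bibitem[Jo00]{Jo00} K.~Johansson. Shape fluctuations and random matrices. \emph{Comm. Math. Phys.} 209 (2000), 437--476.

\bibitem[JP24]{JP24} S.~G.~G. Johnston and J.~Prochno. The macroscopic shape of Gelfand--Tsetlin patterns and free probability. arXiv:2410.10754.

\bibitem[KLD24]{KLD24} A.~Krajenbrink and P.~Le Doussal. Weak noise theory of the O'Connell--Yor polymer as an integrable discretization of the nonlinear Schr\"odinger equation. \emph{Phys. Rev. E} 109 (2024), 044109.

\bibitem[LD19]{LD19} P.~Le Doussal. Large deviations for the KPZ equation from the KP equation. arXiv:1910.03671.

\bibitem[OT19]{OT19} S.~Olla and L.-C. Tsai. Exceedingly large deviations of the totally asymmetric exclusion process. \emph{Electron. J. Probab.} 24 (2019). arXiv:1708.07052.

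\bibitem[QCS92]{QCS92} G.~R.~W. Quispel, H.~W. Capel and R.~Sahadevan. Continuous symmetries of differential-difference equations: the Kac--van Moerbeke equation and Painlev\'e reduction. \emph{Phys. Lett. A} 170 (1992), 379--383.

\bibitem[QR26]{QR26} J.~Quastel and C.~A. Rodriguez. Hydrodynamic large deviations for the Airy lines and the zero dispersion limit of the Kadomtsev--Petviashvili equation. arXiv:2612.23660.

\bibitem[Rod25]{Rod25} C.~A. Rodriguez. Bilinear differential-difference equations and one-point distributions of some KPZ-class models. arXiv:2509.16316.

\bibitem[Sep98]{Sep98} T.~Sepp\"al\"ainen. Large deviations for increasing sequences on the plane. \emph{Probab. Theory Related Fields} 112 (1998), 221--244.

\bibitem[TW96]{TW96} C.~A. Tracy and H.~Widom. On orthogonal and symplectic matrix ensembles. \emph{Comm. Math. Phys.} 177 (1996), 727--754.

\bibitem[War07]{War07} J.~Warren. Dyson's Brownian motions, intertwining and interlacing. \emph{Electron. J. Probab.} 12 (2007), 573--590.

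\bibitem[Wei25]{Wei25} T.~Weiss. Upper tail large deviations for Brownian motions with one-sided collisions. arXiv:2503.15018.

\bibitem[WFS17]{WFS17} T.~Weiss, P.~L. Ferrari and H.~Spohn. \emph{Reflected Brownian Motions in the KPZ Universality Class}. Springer, 2017.

\end{thebibliography}

\end{document}
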